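\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathsf{T}}
\newcommand{\R}{\mathbb R}
\newcommand{\Or}{\mathscr O}
\newcommand{\W}{\mathscr W}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title[Widths and non-smooth trust-regions]{Non-smooth trust-regions without strictness, and their complexity in terms of Kolmogorov widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Noll proved that a bundle trust-region method driven by a strict cutting plane oracle has only critical accumulation points. With new rules for the radius and the trial step, we weaken the hypothesis and make the conclusion quantitative. If the slopes of nearby cuts lie within distance $\omega$ of some $m$-dimensional subspace, then accuracy $\eps$ at radius $\delta$ costs $O(\delta^{-1}\eps^{-1}(m\log(1/\eps)+\omega^2/\eps^2))$ calls to a sufficiently accurate oracle, in any dimension. The method is deterministic and is told none of these quantities. A lower bound matches this estimate up to the logarithm. Convergence holds for downshifted tangents on all semismooth functions, where the original radius rule can fail, and with randomized calls it holds for every oracle, strict or not.
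\end{abstract}

\maketitle

\section{Introduction}
The subject of this paper is the program
\begin{equation}\label{program}
\min_{x\in C} f(x),
\end{equation}
with $f:\R^n\to\R$ locally Lipschitz and $C$ closed and convex. A point $x\in C$ is \emph{critical} if $0\in\partial f(x)+N_C(x)$, where $\partial$ is the Clarke subdifferential. Noll \cite{No} studies a bundle trust-region method whose cutting planes come from an abstract oracle. His main theorem says that if the initial level set is bounded and the oracle is \emph{strict}, then all accumulation points of the serious iterates are critical. It gives no bound on the work.

We keep his oracles, change the management of the radius and the choice of the trial step, and improve the theorem in two ways.

The first improvement is a rate. Let $\Delta=f(x^1)-\inf_Cf$, where $x^1$ is the starting point, and let $L$ bound the slopes of the cuts. Let $\omega_m$ bound the Kolmogorov $m$-width of the set of slopes generated within distance $\delta$ of an iterate. Suppose the cuts are accurate to a small multiple of $\delta\eps$. Theorem \ref{main} then gives an iterate which is $\eps$-critical at radius $\delta$ after
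\begin{equation}\label{rate}
O\left(\frac{\Delta}{\delta\eps}\,\min_{0\le m\le n}\Big[(m+1)\log\Big(2+\frac L\eps\Big)+\frac{\omega_m^2}{\eps^2}\Big]\right)
\end{equation}
oracle calls, plus a term of lower order. None of $\Delta,L,\delta,\eps,\omega_m$ is an input, and the approximating subspaces may vary with the iterate. By Theorem \ref{lower}, no deterministic method can improve either term in the bracket, except for the logarithm.

The second improvement concerns strictness, which we replace by a weaker condition. Downshifted tangents satisfy it for all semismooth functions, whereas the method of \cite{No} can converge to a non-critical point of a piecewise linear function (Example \ref{jam}). If the oracle may be called at random points, strictness can be deleted altogether (Corollary \ref{any}).

The known rates correspond to the extreme choices of $m$ in \eqref{rate}. For Goldstein's notion of approximate criticality \cite{Go}, randomized methods need $\Delta L^2\delta^{-1}\eps^{-3}$ calls, up to logarithms \cite{ZL,DD}. See \cite{KL} for a deterministic method, \cite{PF} for a parameter-free one, and \cite{Ko} for a lower bound. For weakly convex functions, proximal bundle methods need $O(\eps^{-4})$ calls \cite{LMZ,LZ}, and this is optimal in the worst case \cite{LP}. These bounds are of the type $m=0$. The cutting plane method of \cite{DD} needs $n\eps^{-2}$ calls on weakly convex functions, up to logarithms, which is the type $m=n$. Zhang and Sra \cite{ZS} obtain rates like those of smooth optimization for functions with finitely many unknown smooth pieces. We know of no earlier bound for \eqref{program} in terms of widths. For eigenvalue and semi-infinite problems, given only as a subgradient black box, \eqref{rate} yields exponents equal or close to $2$ in place of $4$, with no dependence on $n$.

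Several ideas are borrowed. Prescribing a decrease of the model comes from level methods \cite{LNN}. Our trial step is a dimension-free variant of the centre of the largest inscribed ellipsoid, and Lemma \ref{gain} adapts the volume estimate of Tarasov, Khachiyan and Erlikh \cite{TKE}. The entropy objective which defines this step is used in confidence-weighted learning \cite{CDP,CMP}. The lower bound modifies a construction of Kornowski \cite{Ko}. Outside the oracle framework, convergence of bundle methods under semismoothness assumptions is classical \cite{Mi2,Ki}.

The gain has a price. Our trust regions are Euclidean, cuts are not aggregated, and each trial step requires the solution of a convex program with a matrix variable. We count only function values and oracle calls.

Section \ref{sect_oracle} recalls oracles and defines the quantities in \eqref{rate}. Section \ref{sect_method} describes the algorithm, and Section \ref{sect_conv} proves the main theorem. Section \ref{sect_lower} contains the lower bound and Section \ref{sect_appl} the applications. Throughout, $|\cdot|$ is the Euclidean norm and $B(x,\delta)$ is a closed ball.

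\section{Cutting plane oracles}\label{sect_oracle}

\subsection{Axioms}
An oracle assigns to a serious iterate $x$ and a trial point $z$ a nonempty set $\Or(z,x)$ of pairs $(a,g)\in\R\times\R^n$. We identify $(a,g)$ with the \emph{cut} $\ell=a+g^\T(\cdot-x)$ and call $g$ its slope. Oracles are assumed bounded on bounded sets. The axioms of \cite[Section 3]{No} are the following, for a fixed $M>0$.
\begin{itemize}
\item[$(\Or_1)$] Every $(a,g)\in\Or(z,x)$ has $a\le f(x)$, and $\Or(x,x)$ contains an \emph{exactness plane} $(f(x),g_0)$ with $g_0\in\partial f(x)$.
\item[$(\Or_2)$] If $(a_j,g_j)\in\Or(z_j,x)$, $z_j\in B(x,M)$ and $(a_j,g_j)\to(f(x),g)$, then $g\in\partial f(x)$.
\item[$(\Or_3)$] If $z_j\to x$, then $f(z_j)\le\ell_j(z_j)+o(|z_j-x|)$ for some $\ell_j\in\Or(z_j,x)$.
\item[$(\Or_4)$] If $(z_j,y_j,x_j)\to(z,y,x)$ and $\ell_j\in\Or(z_j,x_j)$, then $\limsup\ell_j(y_j)\le\ell(y)$ for some $z'\in B(x,M)$ and $\ell\in\Or(z',x)$.
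\end{itemize}
The oracle is \emph{strict} at $\bar x$ if for all $x_j,z_j\to\bar x$ there are $\ell_j\in\Or(z_j,x_j)$ with $f(z_j)\le\ell_j(z_j)+o(|z_j-x_j|)$. Our standing assumption is weaker than these axioms.

\begin{definition}
An oracle is \emph{admissible} if it satisfies $(\Or_1)$ and
\begin{itemize}
\item[$(A)$] if $x_j,z_j\to\bar x$, $(a_j,g_j)\in\Or(z_j,x_j)$ and $(a_j,g_j)\to(f(\bar x),g)$, then $g\in\partial f(\bar x)$.
\end{itemize}
\end{definition}

\begin{proposition}
Axioms $(\Or_1)$, $(\Or_2)$ and $(\Or_4)$ imply $(A)$.
\end{proposition}

\begin{proof}
Fix $d\in\R^n$. For $t>0$, axiom $(\Or_4)$ with $y_j=x_j+td$ gives $z_t\in B(\bar x,M)$ and $(a_t,g_t)\in\Or(z_t,\bar x)$ with $f(\bar x)+tg^\T d\le a_t+tg_t^\T d$. As $a_t\le f(\bar x)$ and the $g_t$ are bounded, we get $g^\T d\le g_t^\T d$, and $a_t\to f(\bar x)$ for $t\to0$. By $(\Or_2)$ the cluster points of $g_t$ lie in $\partial f(\bar x)$. So $g^\T d$ is at most the Clarke derivative $f^\circ(\bar x,d)$, for every $d$.
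\end{proof}

Our algorithm takes one arbitrary cut from $\Or(z,x)$. When we start from an oracle in the sense of \cite{No}, we therefore keep, for $z\ne x$, only those cuts whose value at $z$ is within $|z-x|^2$ of the supremum over $\Or(z,x)$. The thinned oracle is admissible. It satisfies $(\Or_3)$ for every choice of the $\ell_j$, and the same goes for strictness if the original oracle is strict.

\subsection{Criticality at a given radius}
For $x\in C$ and $\delta>0$ let $\W(x,\delta)$ be the union of the sets $\Or(z,x)$ over $z\in C\cap B(x,\delta)$. Its upper envelope $\phi^\delta(\cdot,x)=\sup_{\ell\in\W(x,\delta)}\ell$ is a finite convex function with value $f(x)$ at $x$. We measure criticality by
\[
\chi(x,\delta)=\frac1\delta\Big(f(x)-\min_{y\in C\cap B(x,\delta)}\phi^\delta(y,x)\Big).
\]
Since $\phi^\delta$ is convex and increases with $\delta$, the function $\chi(x,\cdot)$ is nonincreasing.

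\begin{remark}\label{goldstein}
Let $\partial_\delta f(x)=\conv\bigcup_{z\in B(x,\delta)}\partial f(z)$ be the Goldstein subdifferential. If $C=\R^n$ and all slopes in $\W(x,\delta)$ lie in $\partial_\delta f(x)$, then
$\dist(0,\partial_\delta f(x))\le\chi(x,\delta)$.
To see this, evaluate the cuts at $x-\delta g^*/|g^*|$, where $g^*\neq0$ is the shortest element of $\partial_\delta f(x)$.
\end{remark}

\begin{lemma}\label{noncritical}
Let $\Or$ be admissible and let $\bar x\in C$ be non-critical. There is $\eps>0$ such that, for all small $\delta>0$, we have $\chi(x,\delta)\ge\eps$ for all $x\in C\cap B(\bar x,\delta)$.
\end{lemma}

\begin{proof}
As $\bar x$ does not minimize $f^\circ(\bar x,\cdot-\bar x)$ over $C$, there is $y\in C$ such that $d=(y-\bar x)/|y-\bar x|$ has $f^\circ(\bar x,d)=-2\eps<0$. Suppose that $\delta_j\to0$, $x_j\in C\cap B(\bar x,\delta_j)$ and $\chi(x_j,\delta_j)<\eps$. Put $d_j=(y-x_j)/|y-x_j|$. For large $j$ we have $x_j+\delta_jd_j\in C$, so some $(a_j,g_j)\in\W(x_j,\delta_j)$ satisfies
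$a_j+\delta_jg_j^\T d_j>f(x_j)-\eps\delta_j$.
With $a_j\le f(x_j)$ this gives $a_j\to f(\bar x)$ and $g_j^\T d_j>-\eps$. By $(A)$ a cluster point $g$ of the $g_j$ lies in $\partial f(\bar x)$. But $g^\T d\ge-\eps$, a contradiction.
\end{proof}

\subsection{Weak strictness}
The \emph{defect} of the oracle is
\[
E(x,\delta)=\sup\big\{[f(z)-\ell(z)]_+:\ z\in C\cap B(x,\delta),\ z\ne x,\ \ell\in\Or(z,x)\big\},
\]
with $\sup\emptyset=0$. Strictness at $\bar x$ implies $E(x,\delta)/\delta\to0$ as $(x,\delta)\to(\bar x,0)$ jointly. We only ask for an iterated limit, along one sequence of radii.

\begin{definition}
The oracle is \emph{weakly strict} at $\bar x\in C$ if
\[
\liminf_{\delta\to0^+}\ \limsup_{x\to\bar x,\ x\in C}\ E(x,\delta)/\delta=0 ,
\]
where $x=\bar x$ is allowed in the inner limit.
\end{definition}

\subsection{Widths}
Let $G$ be the set of slopes in $\W(x,\delta)$. Put $L(x,\delta)=\sup_{g\in G}|g|$ and, for $0\le m\le n$,
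\[
\omega_m(x,\delta)=\min_{\dim V=m}\ \sup_{g\in G}\ \dist(g,V),
\]
where $V$ ranges over linear subspaces of $\R^n$. These are the Kolmogorov widths of $G$. They decrease from $\omega_0=L(x,\delta)$ to $\omega_n=0$. The number of null steps will be governed by
\[
\kappa(x,\delta,\eps)=\min_{0\le m\le n}\left[(m+1)\log\Big(2+\frac{L(x,\delta)}{\eps}\Big)+\frac{\omega_m(x,\delta)^2}{\eps^2}\right].
\]

\section{Non-smooth trust-region method}\label{sect_method}
The inner loop at a serious iterate $x$ is divided into \emph{rounds}. Each round has a \emph{target} $v>0$ and tries to decrease $f$ by $\gamma v$, where $0<\gamma<1$ is fixed.

\subsection{Tangent program and radius}
At step $k$ of a round the working model is $\phi_k=\max_{\ell\in\W_k}\ell$. The set $\W_k$ consists of an exactness plane $(f(x),g_0)$ and the cuts collected in this round. The tangent program with radius $R$ predicts the decrease
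\[
\pi_k(R)=f(x)-\min\{\phi_k(y):y\in C\cap B(x,R)\}\le|g_0|R .
\]
Fix a largest radius $\bar R>0$. We take for $R_k$ the smallest $R\in\{\bar R,\bar R/2,\bar R/4,\dots\}$ with
\begin{equation}\label{radius}
\pi_k(R)\ge4v ,
\end{equation}
if there is one. Since the models increase during a round, so do the radii:
\begin{equation}\label{monotone}
4v/|g_0|\le R_1\le R_2\le\cdots .
\end{equation}
In \cite{No}, by contrast, a null step can only reduce the radius.

\subsection{Trial steps}
The trial point will lie well inside the set $\{\phi_k\le f(x)-v\}$. To define it we homogenize. Put $r=v/|g_0|$ and associate with a cut $\ell=(a,g)$ the vector
\[
h_\ell=\big(g,\ (a-f(x)+v)/r\big)\in\R^{n+1},
\]
so that
\begin{equation}\label{homog}
h_\ell^\T(z-x,r)=\ell(z)-f(x)+v .
\end{equation}
Let $\mathscr C_k=\{t(z-x,r):t\ge0,\ z\in C\cap B(x,R_k)\}$, a closed convex cone. For a symmetric matrix $\Sigma\succ0$ of order $n+1$ write $|h|_\Sigma^2=h^\T\Sigma h$. We solve
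\begin{equation}\label{centre}
\begin{array}{ll}
\text{minimize}& P(w,\Sigma)=|w|^2+\tr(\Sigma-I)-\log\det\Sigma\\[2pt]
\text{subject to}& w\in\mathscr C_k,\quad \Sigma\succ0,\quad h_\ell^\T w+|h_\ell|_\Sigma\le0\quad(\ell\in\W_k).
\end{array}
\end{equation}
The objective is nonnegative. It is twice the relative entropy of the Gaussian law $N(w,\Sigma)$ with respect to $N(0,I)$.

The program is feasible. Indeed, let $y^k$ solve the tangent program with radius $R_k$, and put
\begin{equation}\label{defb}
b_k=\frac2{R_k}\Big(\frac38(y^k-x),\ r\Big)\in\mathscr C_k .
\end{equation}
By \eqref{monotone} we have $r\le R_k/4$. By \eqref{radius} and $(\Or_1)$, every $\ell\in\W_k$ is at most $f(x)-\frac32v$ at $x+\frac38(y^k-x)$. Hence
\begin{equation}\label{slater}
|b_k|\le1,\qquad h_\ell^\T b_k\le-v/R_k\quad(\ell\in\W_k).
\end{equation}
In particular $h_\ell\neq0$, and $(tb_k,I)$ is feasible for large $t$.

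In the variables $(w,\Sigma^{1/2})$ the constraints are convex, and the objective is strictly convex with compact sublevel sets. So \eqref{centre} has a unique solution $(w_k,\Sigma_k)$, whose value we call $P_k$. We have $\Sigma_k\preceq I$, because lowering an eigenvalue to $1$ preserves feasibility and decreases $P$. The constraints force $w_k\ne0$, and therefore
\[
w_k=t(z^k-x,r)\quad\text{with }t>0,\quad z^k\in C\cap B(x,R_k),\quad\phi_k(z^k)<f(x)-v .
\]
This point $z^k$ is the trial step.

\subsection{Acceptance and secondary test}
We accept $z^k$ if $f(z^k)\le f(x)-\gamma v$. Otherwise we take a cut $\ell_k\in\Or(z^k,x)$ and apply the secondary test
\begin{equation}\label{secondary}
\ell_k(z^k)\ge f(x)-v .
\end{equation}
Like its counterpart in \cite{No}, it checks whether the cut accounts for the failure of $z^k$. If it does not, the round ends.

The length of a round is also limited by a \emph{price} $\eta>0$ per trial step: a round with target $v$ may use at most $v/\eta$ steps. After an unsuccessful round the target is doubled. In this way a serious step always pays for the null steps of its inner loop.

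\subsection{Algorithm}
The parameters are $0<\gamma<1$ and $\bar R>0$.

\begin{enumerate}
\item[\bf 1.] (Initialize.) Choose $x^1\in C$, an exactness plane $(f(x^1),g_0)$, and a price $\eta=\eta_0>0$ with $\eta_0\ge|g_0|\bar R$. Put $j=1$.
\item[\bf 2.] (Start an inner loop.) Put $x=x^j$ and $v=\eta$.
\item[\bf 3.] (Start a round.) Put $k=1$ and let $\W_1$ consist of the exactness plane at $x$.
\item[\bf 4.] (Radius.) Determine $R_k$ from \eqref{radius}. If there is none, record $x$ as a \emph{checkpoint}, halve $\eta$ and go to step 2.
\item[\bf 5.] (Trial step.) Compute $z^k$ from \eqref{centre}.
\item[\bf 6.] (Acceptance.) If $f(z^k)\le f(x)-\gamma v$, put $x^{j+1}=z^k$, obtain an exactness plane there, increase $j$ and go to step 2.
\item[\bf 7.] (Null step.) Take $\ell_k\in\Or(z^k,x)$. If \eqref{secondary} holds and $k<v/\eta$, put $\W_{k+1}=\W_k\cup\{\ell_k\}$, increase $k$ and go to step 4. Otherwise double $v$ and go to step 3.
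\end{enumerate}

Each trial step costs one function value and one oracle call. We write $\eta_s=2^{-s}\eta_0$ and let $\hat x_s$ be the checkpoint recorded at the price $\eta_s$. By the choice of $\eta_0$, the checkpoint $\hat x_0=x^1$ is recorded before any trial step.

\begin{remark}
In step 6 one may also accept any other $z\in C$ with
\[
f(x)-f(z)\ge\gamma v\max\{1,|z-x|/R_k\},
\]
since the proofs use only this property of serious steps. One can thus try the solution of the second-order tangent program of \cite{No}, for any norm and with no condition on the matrices $Q_j$.
\end{remark}

\section{Convergence}\label{sect_conv}
In this section the oracle is admissible.

\subsection{Three lemmas on the trial step}
Consider one round at $x$ with target $v$, in which trial points $z^1,\dots,z^N$ have been computed with $R_N\le\delta$. Fix $m$ and write
\[
L=L(x,\delta),\qquad\omega=\omega_m(x,\delta),\qquad u=L\delta/v .
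\]
By \eqref{monotone} we have $u\ge4$. Let $V$ attain the width $\omega$ and put $\widehat V=V\times\R$. Then
\begin{equation}\label{near}
\dim\widehat V=m+1,\qquad\dist(h_\ell,\widehat V)\le\omega\quad(\ell\in\W_N).
\end{equation}
We show that $P_k$ gains a fixed amount when the radius is unchanged, loses little when the radius grows, and is bounded above.

\begin{lemma}\label{gain}
If $k<N$ and $R_{k+1}=R_k$, then $P_{k+1}\ge P_k+\frac15$.
\end{lemma}

\begin{proof}
1) Both $(w_k,\Sigma_k)$ and $(w_{k+1},\Sigma_{k+1})$ are feasible for the $k$th program. Put $\bar w=\frac12(w_k+w_{k+1})\in\mathscr C_k$ and $d=w_{k+1}-w_k$. Write $\Sigma_k=TT^\T$ and $\Sigma_{k+1}=T\Lambda^2T^\T$ with $T$ invertible and $\Lambda={\rm diag}(\lambda_i)\succ0$. Put $H=T\Lambda T^\T$ and
\[
\Sigma'=H+\tfrac14dd^\T,\qquad\Sigma''=\tfrac14T(I+\Lambda)^2T^\T .
\]
By the Cauchy--Schwarz and triangle inequalities, every vector $h$ satisfies
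\begin{equation}\label{means}
|h|_H^2\le|h|_{\Sigma_k}|h|_{\Sigma_{k+1}},\qquad|h|_{\Sigma''}\le\tfrac12\big(|h|_{\Sigma_k}+|h|_{\Sigma_{k+1}}\big).
\end{equation}
For $\ell\in\W_k$ let $\alpha=-h_\ell^\T w_k$ and $\beta=-h_\ell^\T w_{k+1}$. Then $|h_\ell|_{\Sigma''}\le\frac12(\alpha+\beta)$ and
\[
|h_\ell|_{\Sigma'}^2\le\alpha\beta+\tfrac14(\alpha-\beta)^2=\tfrac14(\alpha+\beta)^2 .
\]
So $(\bar w,\Sigma')$ and $(\bar w,\Sigma'')$ are feasible for the $k$th program.

2) We have $|\bar w|^2+\frac14|d|^2=\frac12(|w_k|^2+|w_{k+1}|^2)$. Both $H$ and $\Sigma''$ are $\preceq\frac12(\Sigma_k+\Sigma_{k+1})$, and $\log\det H$ is the mean of $\log\det\Sigma_k$ and $\log\det\Sigma_{k+1}$. Therefore
\begin{align}
P_k\le P(\bar w,\Sigma')&\le\tfrac12(P_k+P_{k+1})-\log\big(1+\tfrac14d^\T H^{-1}d\big),\label{first}\\
P_k\le P(\bar w,\Sigma'')&\le\tfrac12(P_k+P_{k+1})-\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}.\label{second}
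\end{align}

3) The terms of the sum in \eqref{second} are nonnegative. If some $\lambda_i\le\frac12$, the sum is at least $\log\frac98$. Suppose instead that all $\lambda_i>\frac12$, and let $h=h_{\ell_k}$. Then $h^\T w_k\ge0$ by \eqref{homog} and \eqref{secondary}, so $h^\T d\le-|h|_{\Sigma_{k+1}}$. With \eqref{means} we get
\[
d^\T H^{-1}d\ge\frac{(h^\T d)^2}{|h|_H^2}\ge\frac{|h|_{\Sigma_{k+1}}}{|h|_{\Sigma_k}}\ge\frac12 ,
\]
and the logarithm in \eqref{first} is at least $\log\frac98$. In both cases $P_{k+1}-P_k\ge2\log\frac98>\frac15$.
\end{proof}

\begin{lemma}\label{loss}
If $k<N$, then $P_{k+1}\ge P_k-(m+1)\log4-(\omega R_k/v)^2$.
\end{lemma}

\begin{proof}
We turn the solution of the $(k+1)$st program into a feasible pair of the $k$th. Let $A=\Sigma_{k+1}^{1/2}\preceq I$, and let $\Pi$ be the orthogonal projector onto $A\widehat V$. Put
\[
\tau=\max\{|w_{k+1}|,\ \omega R_k/v\},\qquad w=\tfrac12(w_{k+1}+\tau b_k),\qquad\Sigma=A(I-\tfrac12\Pi)^2A .
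\]

1) Write $w_{k+1}=t(z^{k+1}-x,r)$ and put $t'=2\tau/R_k$. By \eqref{defb} we have $w=\frac12(t+t')(z-x,r)$, where
\[
z-x=\frac{t(z^{k+1}-x)+\frac38t'(y^k-x)}{t+t'} .
\]
The point $z$ lies in $C$ by convexity, and $|z-x|\le\tau/t'+\frac38R_k\le R_k$. Hence $w\in\mathscr C_k$.

2) Let $h=h_\ell$ with $\ell\in\W_k$. The map $(I-\Pi)A$ vanishes on $\widehat V$ and has norm at most $1$, so $|(I-\Pi)Ah|\le\omega$ by \eqref{near}. Using \eqref{slater} we obtain
\[
|h|_\Sigma=\tfrac12|Ah+(I-\Pi)Ah|\le\tfrac12|h|_{\Sigma_{k+1}}+\tfrac12\omega\le-\tfrac12h^\T w_{k+1}+\frac{\tau v}{2R_k}\le-h^\T w .
\]
So $(w,\Sigma)$ is feasible and $P_k\le P(w,\Sigma)$.

3) The claim now follows from $|w|^2\le\tau^2\le|w_{k+1}|^2+(\omega R_k/v)^2$, from $\tr\Sigma\le\tr\Sigma_{k+1}$, and from $\det\Sigma=4^{-(m+1)}\det\Sigma_{k+1}$.
\end{proof}

\begin{lemma}\label{ceiling}
$P_N\le(1+\omega\delta/v)^2+6(m+1)\log u$.
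\end{lemma}

\begin{proof}
Each $\ell=(a,g)\in\W_N$ is the exactness plane or has passed \eqref{secondary} at a point of $B(x,\delta)$. Hence $-L\delta\le a-f(x)+v\le v\le L\delta$. Since $\delta/r\le u$, this gives $|h_\ell|\le L(1+u)\le Lu^2$.

Let $\Sigma^{1/2}$ be $u^{-3}I$ on $\widehat V$ and $I$ on $\widehat V^\perp$. By \eqref{near},
$|h_\ell|_\Sigma\le L/u+\omega=v/\delta+\omega$.
By \eqref{slater} the pair $(w,\Sigma)$ with $w=(1+\omega\delta/v)b_N$ is feasible. Its value is at most the stated bound.
\end{proof}

\subsection{Length of the inner loop}

\begin{proposition}\label{round}
If a round at $x$ with target $v$ makes $N\geq 1$ trial steps with radii at most $\delta$, then for every $m$
\[
N\le50(m+1)\log\frac{L(x,\delta)\,\delta}{v}+12\Big(\frac{\omega_m(x,\delta)\,\delta}{v}\Big)^2 .
\]
\end{proposition}

\begin{proof}
Let $J$ be the set of $k<N$ with $R_{k+1}>R_k$. At these steps the radius at least doubles. So $|J|\le\log_2u$ by \eqref{monotone}, and $\sum_{k\in J}R_k^2\le\delta^2/3$. Put $\sigma=\omega\delta/v$. The three lemmas and $P_1\ge0$ give
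\[
\tfrac15(N-1-|J|)-2(m+1)\log u-\tfrac13\sigma^2\le P_N\le2+2\sigma^2+6(m+1)\log u .
\]
Thus $N\le11+\log_2u+40(m+1)\log u+12\sigma^2$. Finally, $11+\log_2u\le10\log u$ for $u\ge4$.
\end{proof}

\begin{lemma}\label{short}
Let $\delta\le\bar R$ and $\chi(x,\delta)\ge\eps>0$. In a round at $x$ with target $v\le\delta\eps/8$, step {\rm4} always finds a radius, and $R_k\le8v/\eps\le\delta$.
\end{lemma}

\begin{proof}
Let $R$ be the number of the form $2^{-i}\bar R$ in $(4v/\eps,8v/\eps]$. If all earlier radii of the round are at most $R$, then $\W_k\subset\W(x,R)$. Hence $\pi_k(R)\ge R\chi(x,R)\ge R\eps>4v$, and $R_k\le R$. The claim follows by induction.
\end{proof}

Every inner loop is finite, because each round is finite and \eqref{radius} has no solution once $4v>|g_0|\bar R$. The next lemma says when it is successful.

\begin{lemma}\label{success}
Let $\delta\le\bar R$ and $\chi(x,\delta)\ge\eps>0$. Suppose that
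\begin{equation}\label{conditions}
E(x,\delta)\le\frac{1-\gamma}{16}\,\delta\eps\qquad\text{and}\qquad\eta\le2^{-16}\frac{\delta\eps}{\kappa(x,\delta,\eps)} .
\end{equation}
Then an inner loop at $x$ with price $\eta$ ends with a serious step. The condition on $E$ is not needed if no cut fails \eqref{secondary}.
\end{lemma}

\begin{proof}
Suppose there is no serious step, and write $\kappa=\kappa(x,\delta,\eps)$. As $\kappa\ge\log2$, we have $\eta\le\delta\eps/8$. By Lemma \ref{short} the loop reaches the round with $\delta\eps/16<v\le\delta\eps/8$. That round does not end in step 4, and its radii are at most $\delta$. Its null steps all pass \eqref{secondary}, because
\[
\ell_k(z^k)\ge f(z^k)-E(x,\delta)>f(x)-\gamma v-(1-\gamma)v .
\]
So the round makes $v/\eta>2^{12}\kappa$ trial steps. But $\delta/v<16/\eps$, and $\log(16t)\le4\log(2+t)$ for $t>0$. Hence Proposition \ref{round} allows at most $12\cdot16^2\kappa<2^{12}\kappa$ steps, a contradiction.
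\end{proof}

\subsection{Convergence and complexity of the outer loop}
Let
\[
X=\{x\in C:f(x)\le f(x^1)\},\quad \Delta=f(x^1)-\inf_Cf,\quad L=\sup_{x\in X}L(x,\bar R).
\]
Both $\Delta$ and $L$ are finite if $X$ is bounded, as assumed in \cite{No}. If there are only finitely many serious iterates, we count the last one as their accumulation point.

\begin{theorem}\label{main}
Let the oracle be admissible and let $\Delta<\infty$.
\begin{enumerate}
\item[(a)] Every accumulation point of the serious iterates at which the oracle is weakly strict is a critical point of \eqref{program}.
\item[(b)] Let $L<\infty$, $0<\delta\le\bar R$ and $\eps>0$. Suppose that
\[
E(x,\delta)\le\frac{1-\gamma}{16}\,\delta\eps\quad\text{and}\quad\kappa(x,\delta,\eps)\le K\qquad\text{for all }x\in X .
\]
Then after at most
\[
\frac{2^{18}}{\gamma}\,\frac{K\Delta}{\delta\eps}+25\left(2^{17}\,\frac{KL\bar R}{\delta\eps}\right)^{2/3}
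\]
trial steps the algorithm records a checkpoint $\hat x$ with $\chi(\hat x,\delta)<\eps$. All later checkpoints satisfy the same inequality.
\end{enumerate}
If no cut fails \eqref{secondary} during the run, then {\rm(a)} holds without weak strictness and {\rm(b)} holds without the condition on $E$.
\end{theorem}

\begin{proof}
1) Each serious step decreases $f$ by at least $\gamma\eta$. So there are finitely many inner loops at each price, and $\hat x_s$ is defined for every $s$. By Lemma \ref{success}, for all $0<\delta\le\bar R$ and $\eps>0$,
\begin{equation}\label{certificate}
\text{\eqref{conditions} with }x=\hat x_s,\ \eta=\eta_s\quad\Longrightarrow\quad\chi(\hat x_s,\delta)<\eps .
\end{equation}

2) We count the trial steps made before $\hat x_s$ is recorded. An inner loop which succeeds in the round with target $v$ makes at most $1+2+\dots+v/\eta<2v/\eta$ steps and decreases $f$ by at least $\gamma v$. The successful loops therefore make at most $2\Delta/(\gamma\eta_s)$ steps in total.

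There is one unsuccessful loop at each price $\eta$. Put $U=L\bar R/\eta$ and consider the round with target $2^i\eta$ in this loop. If it makes any trial step, then $u=2^{-i}U\ge4$. Proposition \ref{round} with $m=0$ and $\delta=\bar R$ then bounds its length by $50\log u+12u^2\le17u^2$. Splitting the sum at $2^i=(17U^2)^{1/3}$, we find that the loop makes at most
\[
\sum_{i\ge0}\min\{2^i,\ 17\cdot4^{-i}U^2\}\le\big(2+\tfrac43\big)(17U^2)^{1/3}\le9U^{2/3}
\]
steps. Summing over $\eta_0,\dots,\eta_s$, we see that $\hat x_s$ is recorded after at most
\begin{equation}\label{count}
\frac{2\Delta}{\gamma\eta_s}+25\Big(\frac{L\bar R}{\eta_s}\Big)^{2/3}
\end{equation}
trial steps.

3) To prove (b), let $s$ be the first index with $\eta_s\le2^{-16}\delta\eps/K$. Then \eqref{certificate} applies to $\hat x_s$ and to all later checkpoints. If $s=0$, no trial step has been made. Otherwise $\eta_s>2^{-17}\delta\eps/K$, and \eqref{count} gives the bound.

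4) To prove (a), suppose that $\bar x$ is a non-critical accumulation point. Lemma \ref{noncritical} gives $\eps>0$ and $\delta\le\bar R$ with $\chi(\cdot,\delta)\ge\eps$ on $C\cap B(\bar x,\delta)$. Consider a serious step from $x^j\in B(\bar x,\delta)$ with target $v$. By Lemma \ref{short}, either $v>\delta\eps/8$ or $v\ge\eps R_k/8$. Hence
\begin{equation}\label{descent}
f(x^j)-f(x^{j+1})\ge\frac{\gamma\eps}8\min\{\delta,\ |x^{j+1}-x^j|\} .
\end{equation}
If there are infinitely many serious iterates, choose $j_0$ with $|x^{j_0}-\bar x|<\delta/2$ and $f(x^{j_0})-\lim_jf(x^j)<\gamma\eps\delta/16$. By induction, \eqref{descent} shows that the iterates from $j_0$ on stay in $B(\bar x,\delta)$ and that their path has length at most $\delta/2$. So they converge, and the limit is $\bar x$. Whether the serious iterates are finite or infinite in number, we conclude that $\hat x_s\to\bar x$.

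5) Weak strictness at $\bar x$ gives $\delta'\le\delta$ with $E(\hat x_s,\delta')\le(1-\gamma)\delta'\eps/16$ for all large $s$. The numbers $\kappa(\hat x_s,\delta',\eps)$ are bounded, and $\eta_s\to0$. So \eqref{certificate} gives $\chi(\hat x_s,\delta')<\eps$ for large $s$. This contradicts $\chi(\hat x_s,\delta')\ge\chi(\hat x_s,\delta)\ge\eps$.

The defect entered only through Lemma \ref{success}, which proves the last assertion.
\end{proof}

\begin{remark}
Suppose, as in \cite{No}, that $X$ is bounded and the oracle is strict. Then (a) applies to all accumulation points. Moreover $\sup_{x\in X}E(x,\delta)=o(\delta)$ by compactness, so (b) applies to every $\eps$ and all small $\delta$.
\end{remark}

\section{A lower bound}\label{sect_lower}
We now show that both terms in $\kappa$ are needed, and that each must be multiplied by $\Delta/(\delta\eps)$. The use of gated blocks, in which an order statistic reveals one coordinate at a time, is taken from \cite{Ko}. The new point is that the order statistic of only one block matters in any small ball, which keeps the widths small.

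\begin{theorem}\label{lower}
There is an absolute constant $c$ with the following property. Let $\delta,\eps>0$, $\Delta\ge c\delta\eps$, $\omega\ge c\eps$ and $m\ge2$. Consider a deterministic method which asks for
\[
N\le\frac1c\,\frac{\Delta}{\delta\eps}\Big(m+\frac{\omega^2}{\eps^2}\Big)
\]
function values and cuts and then returns a point $\hat x$. Then there are a dimension $n$, a locally Lipschitz $f\ge0$ on $C=\R^n$ with $f(0)\le\Delta$, and an admissible oracle with $E\equiv0$ and $\omega_m(\cdot,\delta)\le\omega$, for which
\[
\chi(\hat x,\delta)\ge\dist(0,\partial_\delta f(\hat x))\ge\eps .
\]
\end{theorem}

\begin{proof}
1) \emph{The function.} Split $x\in\R^{pM}$ into $M$ blocks $x_{[b]}\in\R^p$; the integers $p$ and $M$ are chosen in part 6). Write $x^-=(-x)_+$, and let $\mathbf1\in\R^p$ be the vector of ones. Let $\xi_b(x)$ be the $\lceil p/4\rceil$th smallest entry of $\sqrt p\,x_{[b]}$. Put
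\begin{gather*}
q_b(x)=\big|(p^{-1/2}\mathbf1-x_{[b]})_+\big|,\qquad \zeta_b=\min\{2,[1-\xi_b]_+\},\\
\theta_b=\big[\min\{0.1,\ q_b-0.3,\ 0.2-q_1,\ \dots,\ 0.2-q_{b-1}\}\big]_+ .
\end{gather*}
Fix a nondecreasing $C^2$ function $S$ which vanishes on $[0,0.05]$, has $S'=3$ on $[0.1,0.75]$, and is constant on $[0.8,\infty)$. Define
\[
F_0(x)=\sum_bS(q_b(x))+\tfrac12|x^-|^2,\qquad F=F_0+\sum_b\theta_b\zeta_b .
\]
Then $F\ge0$ and $F(0)\le(S(1)+1)M$. The function $F_0$ is separable over the blocks, and its gradient is Lipschitz with an absolute constant. Each $q_b$ is $1$-Lipschitz. Where it is positive it is $C^1$, and its gradient is a unit vector with nonpositive entries.

2) \emph{The oracle.} By Lebourg's mean value theorem \cite[Theorem 2.3.7]{Cl}, for each pair $(z,x)$ we can fix $y\in[x,z]$ and an extreme point $g$ of $\partial F(y)$ with $g^\T(z-x)\ge F(z)-F(x)$. The oracle returns $(F(x),g)$. It is admissible and has $E\equiv0$.

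3) \emph{Slopes and widths.} If $\theta_b(y)>0$ and $\theta_{b'}(y')>0$ with $b<b'$, then $q_b(y)>0.3$ and $q_b(y')<0.2$. So on $B(x,0.02)$ all the $\theta$'s vanish except possibly one, say $\theta_b$.

Let $y\in B(x,0.01)$ and let $g$ be an extreme point of $\partial F(y)$. Near $y$, the function $F$ is a continuous selection of finitely many $C^1$ functions, and almost everywhere its gradient is that of an active one. By the gradient formula \cite[Theorem 2.5.1]{Cl}, $g$ is the gradient of a piece active at $y$. Thus
\begin{equation}\label{form}
g=\nabla F_0(y)+\zeta_b(y)g'-\theta_b(y)g'' .
\end{equation}
Here $g'$ is either $0$, or $\nabla q_b(y)$ with $q_b(y)\in[0.3,0.4]$, or $-\nabla q_l(y)$ for some $l$ with $q_l(y)\in[0.1,0.2]$. The vector $g''$ is either $0$ or $\sqrt p$ times a coordinate vector of block $b$, and it is nonzero if $|\xi_b(y)|<1$.

The sum of the first two terms in \eqref{form} is within an absolute constant $c_1$ of $\nabla F_0(x)$. Hence
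\begin{equation}\label{widths}
\omega_{p+1}(x,0.01)\le c_1,\qquad\omega_1(x,0.01)\le c_1+0.1\sqrt p ,
\end{equation}
where widths of index beyond the dimension are zero. Since $0\le\zeta_b\le2$, we can also write
\begin{equation}\label{form2}
g=\sum_l\alpha_l\nabla q_l(y)-y^--\theta_b(y)g'' ,
\end{equation}
with the sum over those $l$ for which $q_l(y)>0$. Here all $\alpha_l\ge0$. Moreover $\alpha_l\ge1$ if $q_l(y)\in[0.1,0.75]$, and $\alpha_l=0$ if $q_l(y)>0.8$. Every term in \eqref{form2} has nonpositive entries.

4) \emph{Non-critical points.} Suppose that $q_l(x)\ge0.15$ for some $l$, and let $l$ be the first such index. We claim that
\begin{equation}\label{steep}
\dist(0,\partial_{0.01}F(x))\ge0.04 .
\end{equation}
It suffices to find a unit vector $d\ge0$ with $g^\T d\le-0.04$ for all $y$ and $g$ as in part 3). By the signs in \eqref{form2}, it is enough to estimate one term.

If $|x^-|\ge0.1$, take $d=x^-/|x^-|$. Then $g^\T d\le-(y^-)^\T d\le-0.09$.

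If $q_l(x)\le0.7$, take $d=-\nabla q_l(x)$. Then $\alpha_l\ge1$ and
\[
-\nabla q_l(y)^\T d\ge\frac{q_l(x)-0.01}{q_l(x)+0.01}\ge\frac78 .
\]

In the remaining case we have $|y^-|<0.11$, $q_l(y)>0.69$ and $\theta_l(y)\ge0.04$, so $b=l$. Now $\xi_l(y)\le-1$ would give $|y^-|\ge\frac12$, and $\xi_l(y)\ge1$ would give $q_l(y)\le\frac12+|y^-|<0.61$. Hence $g''\ne0$. The vector $d$ which equals $p^{-1/2}\mathbf1$ on block $l$ and $0$ elsewhere gives $g^\T d\le-\theta_l(y)\le-0.04$.

5) \emph{Counting calls.} Given a set $I$ of coordinates, call a block \emph{open} if at least $p/4$ of its coordinates are in $I$. If $y$ is supported in $I$ and block $l$ is not open, then $q_l(y)\ge\sqrt{3/4}>0.8$. By \eqref{form2}, a call at two points supported in $I$ therefore returns a slope supported in $I$, the open blocks, and at most one more coordinate.

Start from $I=\emptyset$ and add the support of each returned slope to $I$. Each call increases $\sum_l\min\{p/4,\ |I\cap\text{block }l|\}$ by at most $1$. So after $N<pM/4$ such calls some block is not open, and \eqref{steep} holds at every point supported in $I$.

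The usual rotation argument \cite{CDHS} forces the method to make only such calls. Let $n=pM+2N+1$ and replace $F$ by $F(U^\T\cdot)$, where $U\in\R^{n\times pM}$ has orthonormal columns. At $(z,x)$ the oracle returns the slope $Ug$, where $g$ belongs to $(U^\T z,U^\T x)$. We choose column $i$ when $i$ enters $I$, and the remaining columns after $\hat x$ has been named. Each column is chosen orthogonal to the earlier columns and to all points named so far. Then the image under $U^\T$ of each query point, and of $\hat x$, is supported in the current $I$, and all answers are consistent with the final $U$. The rotation preserves \eqref{widths} and \eqref{steep}.

6) \emph{Scaling.} Take $f(x)=2500\,\delta\eps\,F(U^\T x/(100\delta))$. The radius $0.01$ becomes $\delta$, and slopes are multiplied by $25\eps$. Choose
\[
M=\Big\lfloor\frac{\Delta}{2500(S(1)+1)\delta\eps}\Big\rfloor,\qquad p=\max\Big\{m-1,\ \Big\lfloor\frac{\omega^2}{25\eps^2}\Big\rfloor\Big\} .
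\]
Then $f(0)\le\Delta$. For large $c$ we have $M\ge1$, $N<pM/4$ and $25c_1\eps\le\omega/2$. One of the two bounds in \eqref{widths} then gives $\omega_m(\cdot,\delta)\le\omega$. The conclusion follows from \eqref{steep} and Remark \ref{goldstein}.
\end{proof}

\begin{remark}
We do not know whether the logarithm in \eqref{rate} is needed. The lower bound concerns the class of problems and oracles in Theorem \ref{main}. It does not exclude better bounds for subclasses such as those in Examples \ref{composite} and \ref{semiinfinite}.
\end{remark}

\section{Applications}\label{sect_appl}

\subsection{Downshifted tangents}
For $g\in\partial f(z)$ let $t_{z,g}=f(z)+g^\T(\cdot-z)$. The oracle $\Or^\downarrow$ of \cite[Section 3.2]{No} consists of the cuts
\[
t_{z,g}-\big[t_{z,g}(x)-f(x)+c|z-x|^2\big]_+,\qquad g\in\partial f(z).
\]
It needs only $f(z)$ and one arbitrary subgradient. It is admissible for every $c\ge0$, because $\partial f$ has a closed graph.

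\begin{proposition}\label{semismooth}
Suppose that $f(z)-f(\bar x)-g^\T(z-\bar x)\le o(|z-\bar x|)$ as $z\to\bar x$, uniformly in $g\in\partial f(z)$. Then $\Or^\downarrow$ is weakly strict at $\bar x$.
\end{proposition}

\begin{proof}
Let $L_0$ be a Lipschitz constant of $f$ near $\bar x$, and let $\delta$ be small. For $|x-\bar x|\le\delta$ and $|z-x|\le\delta$ the downshift is at most
\[
[t_{z,g}(\bar x)-f(\bar x)]_++2L_0|x-\bar x|+c\delta^2 .
\]
Since $|z-\bar x|\le2\delta$, it follows that $\limsup_{x\to\bar x}E(x,\delta)=o(\delta)$.
\end{proof}

The hypothesis holds everywhere for semismooth functions \cite{Mi1,QS}. These include the locally Lipschitz functions definable in an o-minimal structure \cite{BDL}. For all of them, Theorem \ref{main}(a) shows that every accumulation point is critical. The radius rule of \cite{No} does not have this property.

\begin{example}\label{jam}
Let $C=[-10,10]^2$ and
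\[
f(x)=\min\{-x_1+3|x_2|,\ -16x_1+2|x_2|\}.
\]
All subgradients have first entry at most $-1$, so the origin is not critical. Run the algorithm of \cite{No} with $\Or^\downarrow$, the Euclidean norm, $Q_j=0$, $z^k=y^k$ and no recycled planes. In his notation, take $\gamma\le\frac25<\Gamma$. Start at $x^1=(-1,1)$ with radius $\sqrt{10}$.

We have $f(x^1)=4$ and $\nabla f(x^1)=(-1,3)$. The first trial point is $(0,-2)$. There $f=4$ and $\nabla f=(-16,-2)$, so this is a null step. Along the ray $x^1+t(1,-3)$ the exactness plane equals $4-10t$, and the downshifted tangent equals $4-10c-10t$. Thus the secondary quotient is $\widetilde\rho_1=1$ and the radius is halved.

The next trial point is $(-\frac12,-\frac12)$, with value $2$ and predicted decrease $5$. It is accepted, and the memory radius becomes $\sqrt{10}/2$. This is the initial situation, reflected and scaled by $\frac12$. Hence $x^j=2^{1-j}(-1,(-1)^{j-1})\to0$.
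\end{example}

\subsection{Weakly convex functions}
Suppose that $f+\frac\mu2|\cdot|^2$ is convex, with $\mu>0$. Let $\operatorname{prox}(x)$ minimize $f+\mu|\cdot-x|^2$ over $C$. The usual criticality measure for this class is $2\mu|x-\operatorname{prox}(x)|$, the norm of the gradient of the Moreau envelope.

\begin{corollary}\label{weak}
Use $\Or^\downarrow$ with $c=0$, and let $\Delta,L<\infty$. Let $\delta=(1-\gamma)\eps/(8\mu)\le\bar R$ and $K=\sup_{x\in X}\kappa(x,\delta,\eps)$. Then a checkpoint with $2\mu|\hat x-\operatorname{prox}(\hat x)|\le5\eps$ is recorded after
\[
O\big(K\mu\Delta\eps^{-2}+(K\mu L\bar R\eps^{-2})^{2/3}\big)
\]
trial steps. The implied constant depends only on $\gamma$.
\end{corollary}

\begin{proof}
Tangents satisfy $t_{z,g}\le f+\frac\mu2|\cdot-z|^2$. So $E(x,\delta)\le\frac12\mu\delta^2=(1-\gamma)\delta\eps/16$, and Theorem \ref{main}(b) applies. It remains to show that $D=|x-\operatorname{prox}(x)|$ satisfies
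\[
2\mu D\le4\chi(x,\delta)+8\mu\delta .
\]
This is clear if $D\le\delta$. Otherwise let $y$ be the point of $[x,\operatorname{prox}(x)]$ at distance $\delta$ from $x$. The convex function $f+\frac\mu2|\cdot-x|^2$ is at most $f(x)-\frac\mu2D^2$ at $\operatorname{prox}(x)$, so $f(y)\le f(x)-\frac\mu2D\delta$. Since $\phi^\delta(y,x)\le f(y)+2\mu\delta^2$, we get $\chi(x,\delta)\ge\frac\mu2D-2\mu\delta$.
\end{proof}

For small $\eps$, the choice $m=0$ gives $O(\mu L^2\Delta\eps^{-4})$, the worst-case optimal order of \cite{LP}. The choice $m=n$ gives $O(n\mu\Delta\eps^{-2}\log(L/\eps))$. In the next two examples the same algorithm can do much better than either. It sees only values and subgradients of $f$.

\begin{example}[Composite and eigenvalue functions]\label{composite}
Let $f=\psi\circ F$, where $\psi$ is convex and $1$-Lipschitz for some norm on $\R^m$, and $F'$ is $\mu$-Lipschitz for the associated operator norm. Then $f$ is a maximum of functions with $\mu$-Lipschitz gradients, so Corollary \ref{weak} applies. A subgradient at $z\in B(x,\delta)$ has the form $F'(z)^\T\lambda$ with $\lambda$ in the dual unit ball. It lies within $\mu\delta\le\eps$ of the range of $F'(x)^\T$. So $\omega_m(x,\delta)\le\eps$, and for small $\eps$
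\[
O\big(m\,\mu\Delta\,\eps^{-2}\log(L/\eps)\big)
\]
trial steps suffice, whatever $n$ is. This covers the largest eigenvalue of a smooth family of symmetric $d\times d$ matrices, with $m=d(d+1)/2$.
\end{example}

\begin{example}[Semi-infinite maxima]\label{semiinfinite}
Let $f(x)=\max_{t\in[0,1]^d}F(x,t)$, where $F$ and $\nabla_xF$ are continuous and $\nabla_xF$ is $\mu$-Lipschitz in $x$. Suppose that $t\mapsto\nabla_xF(x,t)$ is $C^\nu$, $\nu\geq1$, with derivatives of order $\nu$ bounded in the Euclidean norm, uniformly in $x\in X$.

Split $[0,1]^d$ into $k^d$ equal cubes. On each cube take the Taylor polynomial of degree $\nu-1$ of $\nabla_xF(x,\cdot)$. The coefficients of these polynomials span a subspace $V$ of dimension $O(k^d)$, and every $\nabla_xF(x,t)$ is within $O(k^{-\nu})$ of $V$. Subgradients at $z\in B(x,\delta)$ are convex combinations of the $\nabla_xF(z,t)$, so they are within $O(k^{-\nu})+\eps$ of $V$. With $k=\lceil\eps^{-2/(d+2\nu)}\rceil$, Corollary \ref{weak} gives
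\[
O\big(\eps^{-2-2d/(d+2\nu)}\log(1/\eps)\big)
\]
trial steps, with no explicit dependence on $n$. The exponent is always below $4$. It equals $8/3$ for $d=\nu=1$ and tends to $2$ as $\nu\to\infty$.
\end{example}

\subsection{Arbitrary oracles}
Finally let $\Or$ satisfy only $(\Or_1)$--$(\Or_4)$. Every locally Lipschitz function has such an oracle, for instance the standard oracle of \cite[Section 3.1]{No}. We call it at random points of the rejected step, an idea used for subgradients in \cite{ZL}. The answers of the oracle are assumed measurable.

Step 7 is modified as follows. Put $d=z^k-x$ and draw fresh independent points $y_1,y_2,\dots$ uniformly from $[x,z^k]$. For $i=1,2,\dots$ and $l=1,\dots,i$ take $(a,g)\in\Or(y_l+2^{-i}d,\,y_l)$, until
\begin{equation}\label{stop}
g^\T d\ge-v\qquad\text{and}\qquad f(y_l)-a\le|d| .
\end{equation}
Then use the cut $\ell_k=f(x)+g^\T(\cdot-x)$.

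\begin{corollary}\label{any}
Let $f$ be locally Lipschitz and bounded below on $C$, and let $\Or$ satisfy $(\Or_1)$--$(\Or_4)$. Almost surely all these searches terminate, and every accumulation point of the serious iterates is critical.
\end{corollary}

\begin{proof}
1) The Lipschitz function $\psi(\tau)=f(x+\tau d)$ has $\psi(1)-\psi(0)>-v$. So $\psi'>-v$ on a subset of $[0,1]$ of positive measure, and almost surely some $y_l=x+\tau d$ has $\psi'(\tau)>-v$. For this $l$ and $t=2^{-i}\to0$, axiom $(\Or_3)$ gives
\[
a+tg^\T d\ge f(y_l)+t\psi'(\tau)-o(t).
\]
As $a\le f(y_l)$ and the slopes are bounded, \eqref{stop} holds for large $i$.

2) Let $\Or'(z,x)$ consist of all $(f(x),g)$ for which there are $y\in[x,z]$, $z'\in B(y,|z-x|)$ and $a\ge f(y)-|z-x|$ with $(a,g)\in\Or(z',y)$. It contains the exactness planes at $x$ and inherits boundedness and $(A)$ from $\Or$, so it is admissible. The modified method is a run of our algorithm with $\Or'$ in which no cut fails \eqref{secondary}. The last assertion of Theorem \ref{main} applies.
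\end{proof}

\end{document}
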